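\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Confidence Intervals for Linear Diversity Indices of Degree up to a Third of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a linear diversity index with arbitrary weights be truncated after $n/3$ terms of the entropic basis. From a sample of size $n$, a randomized interval is constructed that covers the truncated index with exactly the nominal probability under every distribution on a countable alphabet. This includes each point of the rarefaction curve up to $n/3$. For Shannon's entropy the endpoints are, with probability at least $1-\eps$, within $\eps$ standard deviations plus $O(n^{-1}\ln n)$ of those of the Wald interval with known variance, uniformly over all distributions. The order of this remainder is optimal. On a finite alphabet the same interval covers the entropy itself, with a coverage error at most a constant times the expected number of species missed by $n/3$ observations. These results follow from a general theorem on the means of statistics with small first and second differences.\\

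\noindent\textbf{keywords:} diversity indices; entropic basis; rarefaction; exact confidence intervals; U-statistics of growing degree.
\end{abstract}

\section{Introduction.}

To compare the diversity of communities one needs estimates together with a statement of their accuracy. Zhang and Grabchak (2016) observed that many familiar indices are, up to a monotone transformation, of the form $\sum_{v\ge0}w_v\zeta_v$, where the numbers $\zeta_v=\sum_kp_k(1-p_k)^v$ form the entropic basis. They estimated the first $n$ terms without bias. For bounded weights and a finite alphabet, this gives an exponentially small bias and, outside of degenerate cases, asymptotic normality. The resulting confidence interval, however, is only as accurate as the normal approximation, and the theory does not cover samples in which most species are rare or unseen.

For such samples, ecologists usually compare communities at a standardized sample size $m$. The main example is the rarefaction curve $\zeta_0+\cdots+\zeta_{m-1}$, which is the expected number of species among $m$ individuals, see Hurlbert (1971) and Smith and Grassle (1977). Here $m$ is typically of the same order as $n$. The intervals in common use rest on normal approximations and the bootstrap, see Colwell et al.\ (2012) and Chao et al.\ (2014).

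The available guarantees are of three kinds. The first kind is asymptotic. Grabchak and Zhang (2018) prove normal laws on countable alphabets, and Yu and Miao (2026) give Berry--Esseen bounds, which for entropy are of order $n^{-c}$ with $c<1/4$ under tail conditions. In smooth finite-dimensional problems the iterated bootstrap of Hall and Martin (1988) gives errors of any fixed polynomial order. The second kind uses concentration inequalities and is conservative, see Ben-Hamou, Boucheron, and Ohannessian (2017) and Nguyen (2019). The third kind concerns the mean of a bounded variable. Randomization gives exact binomial limits (Stevens, 1950), Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency, and Vor\'a\v{c}ek and Orabona (2025) obtain short valid intervals by betting.

A parameter of fixed degree $m$ reduces to a bounded mean when the sample is cut into blocks. For $m=n/3$ there are only three blocks. Moreover, the estimator need not be close to a sample mean: under the uniform distribution on $n$ species its linear part is zero. This paper shows that exact inference is still possible at this degree, for all weights and all distributions, and that for the standard entropies it costs almost nothing in length. The intervals are randomized and the constants are not explicit, so these are existence results rather than ready-made procedures.

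Several ideas come from elsewhere. Similar tests are built from multiples of the null constraint in Wijsman (1958), and unbiased estimators of zero are built from independent factors in Hoeffding (1977). We choose the factor by solving the equation of Stein (1972) and undoing a Gaussian convolution, as in Stefanski (1989). Variances are estimated from disjoint subsamples, as in Wang and Lindsay (2014), and the normal approximation follows the method of Chatterjee (2008). The main work is to show that the resulting expression is a distribution function for \emph{every} possible sample.

Notation and cited tools are collected in the next section. In Section \ref{sec: stable} we prove the general theorem. In Section \ref{sec: linear} we apply it to linear diversity indices and show that the degree cannot be raised to $n$. In Section \ref{sec: entropy} we treat the entropies of Shannon and R\'enyi.

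\section{Preliminaries}

Let $X_1,\dots,X_n$ be independent and identically distributed. Except in Proposition \ref{prop: full}, we take $n=3m$ with $m\ge2$, which loses at most two observations. The endpoints of a \emph{randomized interval} are functions of the sample and of one independent uniform random variable. We write $z_{\alpha/2}$ for the upper $\alpha/2$ point of a standard normal variable $N$.

Let $h$ be a bounded symmetric function of $m$ observations and let $\eta=\E h$. The U-statistic $\hat\eta$ is the average of $h$ over all subsamples of size $m$. Let $V_j$ be the total variance of the terms of order $j$ in the orthogonal decomposition of $h$, see Hoeffding (1948) and Efron and Stein (1981). Then
\begin{align}
\sigma^2&:=\Var\,\hat\eta=\sum_{j=1}^m\binom mj\binom nj^{-1}V_j,\label{eq: sigma}\\
\bar\sigma^2&:=\frac m2\,\E\big[h(X_1,\dots,X_m)-h(X_2,\dots,X_{m+1})\big]^2=\sum_{j=1}^mjV_j.\label{eq: sigmabar}
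\end{align}
Thus $\bar\sigma^2$ is the Efron--Stein bound for $\Var\,h$, and $\sigma\le\bar\sigma$. Our benchmark is the Wald interval with known variance, $\hat\eta\pm z_{\alpha/2}\sigma$.

Suppose now that the observations are drawn from $\mathbf p=\{p_k;k\ge1\}$ on a countably infinite alphabet, and let $K\le\infty$ be the number of positive $p_k$. For real weights $w_v$ put
$$
\theta_m=\sum_{v=0}^{m-1}w_v\zeta_v,\qquad W=\sum_{v=0}^{m-1}|w_v|.
$$
We call $\theta_m$ a linear diversity index of degree at most $m$. If $a_k$ is the count of the $k$th letter among $m$ observations, the estimator of Zhang and Zhou (2010) and Zhang and Grabchak (2016) is
\begin{equation}\label{eq: kernel}
h=\sum_kf(a_k),\qquad f=\sum_{v=0}^{m-1}w_vf_v,\qquad f_v(a)=\frac am\binom{m-1-v}{a-1}\Big/\binom{m-1}{a-1},
\end{equation}
with $f_v(0)=0$. It satisfies $\E f_v(a_k)=p_k(1-p_k)^v$, so that $\E h=\theta_m$. Its U-statistic is denoted by $\hat\theta$.

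We need two known results. Let $Y=(Y_1,\dots,Y_m)$ have independent coordinates, let $Y'$ be an independent copy, and let $Y^R$ be obtained from $Y$ by taking the coordinates in $R$ from $Y'$. For a bounded function $Z$ write $D_iZ=Z(Y)-Z(Y^{\{i\}})$.

\begin{lemma}\label{lemma: tools}
1. (Boucheron, Bousquet, Lugosi, and Massart, 2005, Theorems 2 and 4.) For $q\ge2$ we have $\|Z-\E Z\|_q\le C_q\|(\sum_i(D_iZ)^2)^{1/2}\|_q$, where $C_q$ depends only on $q$. If $\sum_i(D_iZ)_+^2\le\Gamma(Y)^2$, then $\|Z-\E Z\|_q\le C_q\|\Gamma\|_q$.

2. (Chatterjee, 2008, Lemma 2.3.) Let $R$ contain each index independently with probability $\varrho$. For bounded functions $Z$ and $\xi$,
$$
\Cov(Z,\xi)=\frac12\int_0^1\E\sum_iD_iZ\,\big[\xi(Y^{R\setminus\{i\}})-\xi(Y^{R\cup\{i\}})\big]\,d\varrho.
$$
\end{lemma}

We also use two elementary facts. Let $\|\cdot\|$ be a seminorm and let $|\cdot|$ be the Euclidean norm. Then
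\begin{equation}\label{eq: norm}
\Big\|\sum_i\lambda_i(H-H_i)\Big\|\le\Gamma|\lambda|\mbox{ for all }\lambda\quad\mbox{implies}\quad\sum_i\big(\|H\|-\|H_i\|\big)_+^2\le\Gamma^2.
\end{equation}
To see this, take $\lambda_i=(\|H\|-\|H_i\|)_+$ and use the triangle inequality. Next, symmetrization and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq: square}
\E|Z^2-\E Z^2|\le3\,(\Var\,Z)^{1/2}\,\|Z\|_2.
\end{equation}

\section{Stable Statistics}\label{sec: stable}

In this section the observations take values in any measurable space. Consider an array of points with $m$ rows and three columns. A \emph{selection} $s\in\{1,2,3\}^m$ picks one entry from each row, and $h(s)$ denotes the value of $h$ at the selected entries. For $i\ne j$ let
$$
M_{ij}(s)=\max_{a,a',b,b'\in\{1,2,3\}}\big|h(s^{ab})-h(s^{a'b})-h(s^{ab'})+h(s^{a'b'})\big|,
$$
where $s^{ab}$ is $s$ with $s_i=a$ and $s_j=b$. Put $\mathcal M(s)=\max_i\sum_{j\ne i}M_{ij}(s)$.

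\begin{definition}
Let $\Delta>0$. A symmetric function $h$ is said to be $\Delta$-stable if changing one argument changes $h$ by at most $\Delta$ and if, for every array and a uniformly distributed selection $s$, we have $\|\mathcal M(s)\|_q\le q\Delta$ for all $q\ge2$.
\end{definition}

\begin{theorem}\label{th: general}
For $\alpha,\eps\in(0,1)$ there is a constant $C=C(\alpha,\eps)$ with the following property. For every $m$ and every $\Delta$-stable $h$ there is a randomized interval $I=[L_-,L_+]$, based on $3m$ observations, such that under every distribution
\begin{enumerate}
\item $\Prob(L_->\eta)=\Prob(L_+<\eta)=\alpha/2$, and hence $\Prob(\eta\in I)=1-\alpha$;
\item with probability at least $1-\eps$, both endpoints satisfy
$$
|L_\pm-(\hat\eta\pm z_{\alpha/2}\sigma)|\le\eps\bar\sigma+C\Delta;
$$
\item $|\Prob(t\in I)-(1-\alpha)|\le C|t-\eta|/(\bar\sigma+\Delta)$ for all real $t$.
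\end{enumerate}
\end{theorem}

We first describe the construction. Place the sample in an array and let $\pi_1,\dots,\pi_m$ be independent uniform permutations of $\{1,2,3\}$. They define three selections
$$
A=(\pi_i(1))_i,\qquad B=(\pi_i(2))_i,\qquad B'=(\pi_i(3))_i.
$$
Unconditionally, these select three independent samples of size $m$. A star on $\E$, $\Var$, or $\Cov$ means that the array is held fixed. Put $\mu=\E_*h(A)$.

The selections that avoid $A$ form the cube $\mathcal C=\prod_i\{B_i,B_i'\}$. Let $s$ be uniform on $\mathcal C$. Obtain $s^i$ by switching its $i$th coordinate, $s'$ by switching all coordinates, and $s''$ by switching each independently with probability $2/3$. Writing $\E_s$ for the average over these choices, define three seminorms of a function $H$ on $\mathcal C$ by
\begin{gather*}
\|H\|_{(0)}^2=\tfrac12\sum_i\E_s[H(s)-H(s^i)]^2,\\
\|H\|_{(1)}^2=\tfrac12\E_s[H(s)-H(s')]^2,\qquad\|H\|_{(2)}^2=\tfrac12\E_s[H(s)-H(s'')]^2.
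\end{gather*}
They give a squared Walsh coefficient of order $j$ the weights $2j$, $1-(-1)^j$, and $1-(-1/3)^j$. Hence the first dominates the other two.

Let $T_j=\|h\|_{(j)}^2$ and $\tau_j=\E_*T_j$. The $T_j$ use only the observations selected by $B$ and $B'$. After averaging over $\pi$, the pair $(s,s')$ has the law of $(A,B)$, while $s$ and $s''$ are independent uniform selections. Therefore
\begin{equation}\label{eq: cov}
\Var_*h(A)=\Var_*h(B)=\tau_2,\qquad\Cov_*(h(A),h(B))=\tau_2-\tau_1.
\end{equation}
For constants $\delta\in(0,1)$ and $\kappa\ge1$, to be chosen later, define
$$
S^2=(T_1-T_2)_++\delta T_0+\kappa^2\Delta^2,\qquad S_*^2=(\tau_1-\tau_2)_++\delta\tau_0+\kappa^2\Delta^2,
$$
and let $\varsigma=(\tau_1-\tau_2)/S_*^2\in[-1/\delta,1]$.

Next we introduce a small smoothing variable. Write $\langle y\rangle=(1+y^2)^{1/2}$, and let $\mathcal S^d$ be the class of smooth functions whose $j$th derivative is $O(\langle y\rangle^{-d-j})$ for each $j\ge0$. Convolution with a Schwartz function preserves $\mathcal S^d$. Let $J$ be a positive multiple of the sum of two independent variables, one Cauchy and the other with a Schwartz density whose Fourier transform has compact support. Denote the density and distribution function of $J$ by $\psi$ and $\Psi$. Then $\psi\in\mathcal S^2$, $\psi(y)\ge c\langle y\rangle^{-2}$ for some $c>0$, and the Fourier transform of $\psi$ vanishes outside some interval $[-\Omega,\Omega]$.

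Consider functions of polynomial growth whose Fourier transform is supported in $[-\Omega,\Omega]$. For any real $u$, let $P_u$ act on them by multiplying the transform by $e^{-u\omega^2/2}$. Inserting a smooth cutoff shows that $P_u$ is convolution with a Schwartz function of integral one, so it preserves $\mathcal S^d$, uniformly for bounded $u$. We have $P_uP_{u'}=P_{u+u'}$, $P_ug(y)=\E g(y+\sqrt uN)$ for $u\ge0$, and
\begin{equation}\label{eq: commute}
\partial_uP_ug=\tfrac12P_ug'',\qquad P_u(yg)=yP_ug+uP_ug'.
\end{equation}
Let $\beta=P_1\Psi$ be the distribution function of $J+N$, and define $z_-<z_+$ by $\beta(z_-)=\alpha/2$ and $\beta(z_+)=1-\alpha/2$. For $z=z_\pm$ put
$$
\ell_z(y)=\frac{\beta(z+y)-\beta(z)}y=\int_0^1\beta'(z+xy)\,dx,\qquad g_{z,u}=P_{-u}\ell_z.
$$
The two expressions for $\ell_z$ show that it belongs to $\mathcal S^1$ and that its transform is supported in $[-\Omega,\Omega]$. Finally, define
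\begin{equation}\label{eq: phi}
\phi_z(t)=\beta(z)+\E_*\left[\frac{h(A)-t}S\;g_{z,\,T_1/S^2}\Big(\frac{h(B)-t}S\Big)\right].
\end{equation}
By the independence of the three samples,
\begin{equation}\label{eq: exact}
\E\phi_z(t)=\beta(z)+(\eta-t)\,\E\left[\frac1S\;g_{z,\,T_1/S^2}\Big(\frac{h(B)-t}S\Big)\right].
\end{equation}
We will take $\phi_{z_\pm}(t)$ as the conditional probability that $L_\pm>t$. The next two lemmas show that this is legitimate.

\begin{lemma}\label{lemma: clt}
Let $h$ be $\Delta$-stable and let $q\ge2$. The following hold for every array, with $L^q$ norms taken under $\E_*$, with $C$ absolute, and with $C_q$ depending only on $q$.

1. For $j=0,1,2$ we have $\|\sqrt{T_j}-\sqrt{\tau_j}\|_q\le C_q\Delta$. Further, when the array is an iid sample, the unconditional variance of $\sqrt{T_j}$ is at most $C\Delta^2$.

2. If $|\lambda_1|+|\lambda_2|\le1$ and $\xi=\lambda_1(h(A)-\mu)+\lambda_2(h(B)-\mu)$, then $\|\xi\|_q\le C_q(\sqrt{\tau_0}+\Delta)$ and, for real $\omega$,
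$$
\big|\E_*e^{\mathrm i\omega\xi}-e^{-\omega^2\E_*\xi^2/2}\big|\le C\Delta\big(\omega^2\sqrt{\tau_0}+|\omega|^3\tau_0\big).
$$
\end{lemma}

\begin{proof}
We repeatedly use the fact that the operator norm of a symmetric matrix with nonnegative entries is at most its largest row sum.

For Part 1, note that $Z=\sqrt{T_j}$ is a function of the independent variables $A_1,\dots,A_m$. Let $A'$ be any selection. Replacing $A_i$ by $A_i'$ puts the entry $A_i$ in the place that $A_i'$ occupied in the cube. Hence it changes $Z=\|h\|_{(j)}$ to $\|h+G_i\|_{(j)}$, where
$$
G_i(s)=1[s_i=A_i']\,\big[h(s\mbox{ with }s_i\mbox{ set to }A_i)-h(s)\big],\qquad s\in\mathcal C.
$$
Switching a coordinate $l\ne i$ changes $G_i(s)$ by at most $M_{il}(s)$, and switching the $i$th changes it by at most $\Delta$. It follows that
$$
\Big\|\sum_i\lambda_iG_i\Big\|_{(j)}^2\le\Big\|\sum_i\lambda_iG_i\Big\|_{(0)}^2\le\Gamma^2|\lambda|^2,\qquad\Gamma^2=\E_s[\mathcal M(s)+\Delta]^2.
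$$
The variable $\Gamma$ does not depend on $A'$, and $\|\Gamma\|_q\le(q+1)\Delta$ by Jensen's inequality. By \eqref{eq: norm} and Lemma \ref{lemma: tools}, $\|Z-\E_*Z\|_q\le C_q\Delta$. Since $|\E_*Z-\sqrt{\tau_j}|^2\le\Var_*Z$, the first claim follows.

Unconditionally, $Z$ is a function of the $2m$ observations selected by $B$ and $B'$, and those selected by $A$ serve as independent copies. The Efron--Stein inequality, together with \eqref{eq: norm} for $A'=B$ and for $A'=B'$, gives $\Var\,Z\le2\E\Gamma^2\le C\Delta^2$.

For Part 2, apply the notation of Lemma \ref{lemma: tools} to $Y=\pi$ and fix $\varrho$. Let $D$ and $\tilde D$ be the vectors with coordinates $D_i\xi$ and $\xi(\pi^{R\setminus\{i\}})-\xi(\pi^{R\cup\{i\}})$. These coordinates are bounded by $\Delta$, and $\E_*|\tilde D|^2=\E_*|D|^2\le4\tau_0/3$. Both vectors are functions of the independent triples $(\pi_l,\pi_l',1[l\in R])$. Put
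$$
\bar M_{il}(\pi)=|\lambda_1|M_{il}(A)+|\lambda_2|M_{il}(B).
$$
For $i\ne l$, changing the $l$th triple changes the $i$th coordinate of $D$ by at most $\bar M_{il}(\pi)$ and that of $\tilde D$ by at most $\bar M_{il}(\pi^R)$. It changes their $l$th coordinates by at most $2\Delta$. Since $\pi^R$ has the law of $\pi$, stability, \eqref{eq: norm}, and Lemma \ref{lemma: tools} show that each of $|D|$, $|D+\tilde D|$, and $|D-\tilde D|$ is within $C_q\Delta$ of its mean in $L^q$.

The bound on $\|\xi\|_q$ now follows from the first inequality of Lemma \ref{lemma: tools}. By polarization and \eqref{eq: square},
$$
\E_*\big|D\cdot\tilde D-\E_*(D\cdot\tilde D)\big|\le C\Delta\sqrt{\tau_0}.
$$
We have $D_ie^{\mathrm i\omega\xi}=e^{\mathrm i\omega\xi}[\mathrm i\omega D_i\xi+O(\omega^2(D_i\xi)^2)]$. Apply Part 2 of Lemma \ref{lemma: tools} with $Z=e^{\mathrm i\omega\xi}$ and with $Z=\xi$. It shows that $\varphi(\omega)=\E_*e^{\mathrm i\omega\xi}$ satisfies
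$$
\big|\varphi'(\omega)+\omega\,\E_*\xi^2\,\varphi(\omega)\big|\le C\Delta\big(|\omega|\sqrt{\tau_0}+\omega^2\tau_0\big).
$$
Integrating this differential inequality from $\varphi(0)=1$ gives the result.
\end{proof}

\begin{lemma}\label{lemma: monotone}
Given $\alpha$, $\psi$, $\delta$, and $\gamma>0$, there is a $\kappa$, depending on nothing else, such that the following holds for every $\Delta$-stable $h$ and every array. The functions $\phi_{z_\pm}$ are continuous and decrease strictly from $1$ to $0$, they satisfy $\phi_{z_-}<\phi_{z_+}$, and for $z=z_\pm$
$$
\sup_t\Big|\phi_z(t)-P_{1-\varsigma}\Psi\Big(z+\frac{\mu-t}{S_*}\Big)\Big|\le\gamma.
$$
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\alpha$, $\psi$, and $\delta$. For $0\le u\le1/\delta$ write $g=g_{z,u}$ and $k(y)=\beta(z)+yg(y)$. By \eqref{eq: commute},
$$
k(y)=P_{-u}\beta(z+y)+ug'(y).
$$
Thus $k$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Let a tilde denote the value at $z_+$ minus the value at $z_-$. The functions $g'$, $k'$, $\tilde k$, and their derivatives in $u$ belong to $\mathcal S^2$, uniformly in $u$.

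For $\mathbf e=(\xi_1,\xi_2,\rho,u)\in\mathbb R^2\times(0,\infty)\times[0,1/\delta]$ put $b=\rho(y+\xi_2)$ and
$$
\Phi_z(y,\mathbf e)=\beta(z)+\rho(y+\xi_1)g(b)=k(b)+\rho(\xi_1-\xi_2)g(b).
$$
Then $\phi_z(t)=\E_*\Phi_z(y,\mathbf e_1)$, where
$$
y=\frac{\mu-t}{S_*},\qquad\mathbf e_1=\Big(\frac{h(A)-\mu}{S_*},\ \frac{h(B)-\mu}{S_*},\ \frac{S_*}S,\ \frac{T_1}{S^2}\Big).
$$
This is a finite average, so $\phi_z$ is smooth and has the stated limits.

\emph{The Gaussian case.} Let $\mathbf e_2=(N_1,N_2,1,\tau_1/S_*^2)$, where $(N_1,N_2)$ is centered Gaussian with the covariance of the first two coordinates of $\mathbf e_1$. By \eqref{eq: cov}, Gaussian integration by parts, and \eqref{eq: commute},
\begin{align}
\E_*\Phi_z(y,\mathbf e_2)&=\beta(z)+yP_{-\varsigma}\ell_z(y)-\varsigma P_{-\varsigma}\ell_z'(y)\nonumber\\
&=P_{-\varsigma}\beta(z+y)=P_{1-\varsigma}\Psi(z+y).\label{eq: gauss}
\end{align}
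Since $0\le1-\varsigma\le1+1/\delta$, the derivative of \eqref{eq: gauss} in $y$ is at least $c\langle y\rangle^{-2}$. So is the difference between its values at $z_+$ and $z_-$.

\emph{Bounds that are uniform in $y$.} Let $H_y(\mathbf e)$ be any of the three functions
\begin{align*}
\partial_y\Phi_z&=\rho k'(b)+\rho^2(\xi_1-\xi_2)g'(b),\qquad z=z_\pm,\\
\tilde\Phi-(\xi_1-\xi_2)\tilde\ell(y)&=\tilde k(b)+(\xi_1-\xi_2)\big[\rho\tilde g(b)-\tilde\ell(y)\big].
\end{align*}
The term subtracted from $\tilde\Phi$ has mean zero at both $\mathbf e_1$ and $\mathbf e_2$. Define the convex function $\Lambda(\mathbf e)=1+|\xi_1|+|\xi_2|+\rho+1/\rho$. We claim that the gradient in $\mathbf e$ satisfies
\begin{equation}\label{eq: gradient}
|\partial_{\mathbf e}H_y(\mathbf e)|\le C\Lambda(\mathbf e)^8\langle y\rangle^{-2}.
\end{equation}
Indeed, $\langle b\rangle^{-1}\le C\Lambda^2\langle y\rangle^{-1}$, $\partial_{\xi_2}b=\rho$, and $\partial_\rho b=b/\rho$. Hence $g'(b)$, $k'(b)$, $\tilde k(b)$, and their gradients are $O(\Lambda^5\langle y\rangle^{-2})$. This handles every term except the one with the bracket. The bracket vanishes at $(\xi_2,\rho,u)=(0,1,0)$, and its derivatives in these three variables are
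$$
\rho^2\tilde g'(b),\qquad\tilde k'(b),\qquad-\rho\tilde g''(b)/2.
$$
They are $O(\Lambda^6\langle y\rangle^{-2})$, so the bracket itself is $O(\Lambda^7\langle y\rangle^{-2})$. This proves \eqref{eq: gradient}.

\emph{Comparison.} We claim that, uniformly in $m$, $\Delta$, $h$, and the array,
\begin{equation}\label{eq: uniform}
\sup_y\,\langle y\rangle^2\big|\E_*H_y(\mathbf e_1)-\E_*H_y(\mathbf e_2)\big|\to0\quad\mbox{as }\kappa\to\infty.
\end{equation}
Consider any sequence of these data with $\kappa\to\infty$. Passing to a subsequence, assume that $(\tau_1,\tau_2)/S_*^2$ converges. By Part 1 of Lemma \ref{lemma: clt},
$$
Q=\max_j|\sqrt{T_j}-\sqrt{\tau_j}|/(\kappa\Delta)
$$
tends to zero in every $L^q$. Up to constant factors, $S^2$ equals $T_0+\kappa^2\Delta^2$ and $S_*^2$ equals $\tau_0+\kappa^2\Delta^2$. Therefore
$$
S_*/S+S/S_*\le C(1+Q),\qquad|T_j-\tau_j|\le CS_*^2Q(1+Q).
$$
In particular, $S_*/S\to1$ and $T_1/S^2-\tau_1/S_*^2\to0$ in probability.

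Now use Part 2 of Lemma \ref{lemma: clt}, noting that $\tau_0\le S_*^2/\delta$ and $\Delta\le S_*/\kappa$. It follows that $\mathbf e_1$ and $\mathbf e_2$ converge in law to the same limit and that all moments of $\Lambda(\mathbf e_1)$ and $\Lambda(\mathbf e_2)$ stay bounded. We may couple them so that $\mathbf e_1-\mathbf e_2\to0$ in probability, and hence in $L^2$. By \eqref{eq: gradient}, the left side of \eqref{eq: uniform} is at most
$$
C\,\E_*\big[(\Lambda(\mathbf e_1)+\Lambda(\mathbf e_2))^8\,|\mathbf e_1-\mathbf e_2|\big]\to0.
$$
This proves \eqref{eq: uniform}.

For large $\kappa$, \eqref{eq: uniform} and the lower bounds following \eqref{eq: gauss} give strict monotonicity and $\phi_{z_-}<\phi_{z_+}$. Integrating \eqref{eq: uniform} for $H_y=\partial_y\Phi_z$ from $-\infty$ to $y$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: general}.]
Scale $J$ so that $\Prob(|J|>\eps/4)\le\eps/10$ and $|z_\pm\mp z_{\alpha/2}|\le\eps/4$. Let $\delta=\delta(\alpha,\eps)$ be specified below, and take $\kappa$ from Lemma \ref{lemma: monotone} with $\gamma=\eps/20$. With an independent uniform variable $U$, define the endpoints by
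$$
\phi_{z_\pm}(L_\pm)=U.
$$
Then $L_-<L_+$, neither endpoint has atoms, and $\Prob(L_\pm>t)=\E\phi_{z_\pm}(t)$. Part 1 follows from \eqref{eq: exact} at $t=\eta$.

For Part 3, Lemma \ref{lemma: clt} and $\E T_0=\bar\sigma^2$ give $\E(\sqrt{T_0}-\bar\sigma)^2\le2\Var\sqrt{T_0}\le C\Delta^2$. Since
$$
(\bar\sigma+\Delta)/S\le\delta^{-1/2}+1+|\sqrt{T_0}-\bar\sigma|/\Delta,
$$
we have $\E(1/S)\le C/(\bar\sigma+\Delta)$. The functions $g_{z,u}$ are uniformly bounded for $0\le u\le1/\delta$, so Part 3 also follows from \eqref{eq: exact}.

It remains to prove Part 2. Two independent selections agree in $j$ given rows with probability $3^{-j}$, so $\Var\,\mu=\sum_j3^{-j}V_j$. The average of $\mu$ over all orderings of the sample is $\hat\eta$, and $\binom mj/\binom nj\ge3^{-j}(1-j^2/m)$. Hence, by \eqref{eq: sigma} and \eqref{eq: sigmabar},
$$
\E(\mu-\hat\eta)^2=\Var\,\mu-\sigma^2\le\bar\sigma^2/m\le\Delta^2.
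$$
Since $h(A)$ and $h(B)$ are unconditionally uncorrelated, \eqref{eq: cov} gives $\E(\tau_1-\tau_2)=\Var\,\mu$. Lemma \ref{lemma: clt}, \eqref{eq: square}, and Jensen's inequality now give
$$
\E|\tau_1-\tau_2-\sigma^2|\le C(\Delta\bar\sigma+\Delta^2)
$$
with an absolute constant. Both $(S_*-\sigma)^2$ and $S_*^2(1-\varsigma)$ are at most $|\tau_1-\tau_2-\sigma^2|+\delta\tau_0+\kappa^2\Delta^2$. Thus these two quantities and $(\mu-\hat\eta)^2$ have means bounded by an absolute multiple of
$$
R^2=\delta\bar\sigma^2+(\kappa^2+1/\delta)\Delta^2.
$$

By Lemma \ref{lemma: monotone}, the conditional distribution function of $\mu+z_\pm S_*-L_\pm$ is within $\eps/20$ of that of $S_*J+S_*\sqrt{1-\varsigma}\,N$. So, outside an event of probability $3\eps/5$, both endpoints satisfy
$$
|L_\pm-\mu-z_\pm S_*|\le\eps S_*/4+z_{\eps/20}\,S_*\sqrt{1-\varsigma}.
$$
Apply Markov's inequality to the three quantities above. With probability at least $1-\eps$,
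$$
|L_\pm-(\hat\eta\pm z_{\alpha/2}\sigma)|\le\eps\sigma/2+C_1R,
$$
where $C_1$ depends on $\alpha$ and $\eps$ but not on $\delta$ or $\kappa$. Choosing $\delta$ with $C_1\sqrt\delta\le\eps/2$ proves Part 2.
\end{proof}

\section{Intervals for Linear Diversity Indices.}\label{sec: linear}

We return to a countable alphabet. From here on, $\sigma$ and $\bar\sigma$ refer to the statistic \eqref{eq: kernel}. The weights are unrestricted and may depend on $n$.

\begin{theorem}\label{th: linear}
For $\alpha,\eps\in(0,1)$ there is a constant $C=C(\alpha,\eps)$ with the following property. For every $n=3m$ and all weights with $W>0$ there is a randomized interval $I=[L_-,L_+]$ such that for every $\mathbf p$
\begin{enumerate}
\item $\Prob(L_->\theta_m)=\Prob(L_+<\theta_m)=\alpha/2$;
\item with probability at least $1-\eps$, both endpoints satisfy
$$
|L_\pm-(\hat\theta\pm z_{\alpha/2}\sigma)|\le\eps\bar\sigma+CWn^{-1}\ln n;
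$$
\item $|\Prob(t\in I)-(1-\alpha)|\le C|t-\theta_m|/(\bar\sigma+Wn^{-1}\ln n)$ for all real $t$.
\end{enumerate}
\end{theorem}

In particular there is an exact interval for each $\zeta_v$ with $v<n/3$ and for each point of the rarefaction curve up to $n/3$. For the last such point the bound takes the following form.

\begin{corollary}\label{cor: rarefaction}
Let $w_v\equiv1$, so that $\theta_m$ is the expected number of species among $m$ observations. Let $\nu_j=\binom j2\sum_kp_k^2(1-p_k)^{j-2}$ be the expected number of species seen exactly twice among $j$ observations. If $\nu_m\le M\nu_{2m}$, then the bound in Part 2 is at most
$$
\eps\sqrt{3+180M}\,\sigma+C\ln n.
$$
\end{corollary}

For a Zipf law $p_k\propto k^{-b}$ with any $b>1$, the number $\nu_j$ is of order $j^{1/b}$, so the condition holds with $M$ independent of $n$. The proofs use two lemmas, in which $\nabla f(a)=f(a+1)-f(a)$.

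\begin{lemma}\label{lemma: stable}
There is an absolute constant $C$ for which the following hold.

1. $|\nabla f_v(a)|\le C/m$ and $|\nabla^2f_v(a)|\le Cvm^{-2}e^{-(a+1)v/(2m)}$.

2. If $|\nabla f(a)|\le d_1$ and $|\nabla^2f(a)|\le d_2/(a+1)$ for all $a$, where $d_1,d_2>0$, then $h=\sum_kf(a_k)$ is $C(d_1+d_2\ln n)$-stable.
\end{lemma}

\begin{proof}
Write $f_v(a)=aG(a-1)/m$, where $G(j)$ is the probability that $j$ draws without replacement from $m-1$ items avoid $v$ marked items. By inclusion--exclusion, $(-1)^i\nabla^iG(j)$ is the probability that $i$ draws are all marked and the next $j$ are not. Hence $|\nabla^iG(j)|\le C(v/m)^ie^{-jv/m}$ for $i=0,1,2$. Part 1 follows from $v<m$ and
$$
m\nabla f_v(a)=G(a)+a\nabla G(a-1),\qquad m\nabla^2f_v(a)=2\nabla G(a)+a\nabla^2G(a-1),
$$
where the last terms are absent for $a=0$.

For Part 2, changing one argument changes $h$ by at most $2d_1$. Fix $m-2$ arguments, with counts $a_k'$. When the other two are the letters $k$ and $l$,
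\begin{equation}\label{eq: two}
h=\mbox{const}+\nabla f(a_k')+\nabla f(a_l')+1[k=l]\,\nabla^2f(a_k').
\end{equation}
Only the last term survives a mixed difference. Let $x_k$ and $a_k$ be the counts of the letter $k$ in the array and in the selection $s$. Since $a_k'+1\ge(a_k+1)/3$, the number $M_{ij}(s)$ is at most the sum of $12d_2/(a_k+1)$ over the letters common to rows $i$ and $j$. A row contains at most three letters, so
$$
\mathcal M(s)\le36d_2\max_k\frac{x_k}{a_k+1}.
$$
For uniform $s$, the count $a_k$ is a sum of independent Bernoulli variables and has mean $x_k/3$. If $x_k/(a_k+1)>u\ge6$, then $x_k>u$ and $a_k<x_k/6$. By Chernoff's bound this has probability at most $e^{-u/24}$. At most $n$ letters occur in the array, so $\|\mathcal M(s)\|_q\le Cd_2(q+\ln n)$.
\end{proof}

\begin{lemma}\label{lemma: variance}
Let $a_k'$ be binomial with parameters $m-2$ and $p_k$. Then
$$
\bar\sigma^2\le3\sigma^2+m(m-1)\sum_kp_k^2\,\E\big[(\nabla^2f(a_k'))^2\big].
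$$
If the numbers $e_k=\E\nabla^2f(a_k')$ are all nonnegative or all nonpositive, then
$$
\sigma^2\ge\frac1{15}\binom m2\sum_kp_k^2(1-p_k)^2e_k^2.
$$
\end{lemma}

\begin{proof}
By \eqref{eq: sigma} and \eqref{eq: sigmabar}, $\sigma^2\ge V_1/3+V_2/15$ and $\bar\sigma^2\le V_1+\sum_jj(j-1)V_j$. Let $\Pi$ be the orthogonal projection that centers a function in each of its first two arguments. Then $\sum_jj(j-1)V_j=m(m-1)\E(\Pi h)^2$, and $\Pi$ annihilates all but the last term of \eqref{eq: two}. This gives the first bound.

Averaging \eqref{eq: two} over the other arguments shows that the second-order term of $h$ is $\Pi$ applied to $1[k=l]e_k$. Therefore
$$
V_2=\binom m2\Big[\sum_kp_k^2e_k^2-2\sum_kp_k^3e_k^2+\Big(\sum_kp_k^2e_k\Big)^2\Big].
$$
Under the sign condition the last square is at least $\sum_kp_k^4e_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: linear} and Corollary \ref{cor: rarefaction}.]
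By Part 1 of Lemma \ref{lemma: stable}, we may take $d_1=d_2=CW/m$ in Part 2. Thus $h$ is $CWn^{-1}\ln n$-stable, and Theorem \ref{th: general} applies.

If $w_v\equiv1$, then $f(a)=1[a>0]$, $\nabla^2f(a)=-1[a=0]$, and $e_k=-(1-p_k)^{m-2}$. Lemma \ref{lemma: variance} gives $\bar\sigma^2\le3\sigma^2+2\nu_m$ and $\sigma^2\ge\nu_{2m}/90$, and the corollary follows.
\end{proof}

\begin{remark}
Given independent samples of size $n$ from $\mathbf p$ and $\mathbf p'$, pair the observations. The difference of two $\Delta$-stable statistics is $2\Delta$-stable, so Theorem \ref{th: general} gives an exact interval for $\theta_m(\mathbf p)-\theta_m(\mathbf p')$. This yields a test of equal diversity whose rejection probability is exactly $\alpha$ on the whole null hypothesis. A permutation test guarantees this only when the two distributions coincide.
\end{remark}

\begin{remark}\label{rem: lower}
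A remainder of order $W/n$ in Part 2 is unavoidable for $\eps<1/3$ when $w_0=0$ and all $w_v\ge0$. Let $\mathbf p$ be a point mass, so that $\hat\theta=\sigma=\bar\sigma=0$. Form $\mathbf p'$ by spreading mass $1/(4n)$ over so many other letters that $\theta_m(\mathbf p')>W/(5n)$. With probability at least $3/4$, a sample from $\mathbf p'$ contains none of them. Hence any upper limit with error probability at most $\alpha/2$ under $\mathbf p'$ exceeds $W/(5n)$ with probability at least $1-2\alpha/3$ under $\mathbf p$.
\end{remark}

Unbiased estimation is possible up to degree $n$. At that degree, however, an exact confidence limit cannot concentrate near the index. The argument treats the power function as a polynomial, as in McCormack (2025), and uses the entropic basis as coordinates.

\begin{proposition}\label{prop: full}
Let $n\ge2$ and $w_{n-1}\ne0$, and let $t_0$ and $t_1$ be the infimum and supremum of $\theta_n$. Let $L$ be a randomized statistic of $n$ observations that is invariant under relabeling of the alphabet. If $\Prob(L>\theta_n)=\gamma$ for every $\mathbf p$, then for every $\mathbf p$ and $t\in(t_0,t_1)$
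$$
|\Prob(L>t)-\gamma|\le|\theta_n-t|/(t_1-t_0).
$$
\end{proposition}

\begin{proof}
By invariance, $\Prob(L>t)$ is a linear combination of products of power sums $\sum_kp_k^j$ of total degree $n$. It is therefore a polynomial in $\zeta_1,\dots,\zeta_{n-1}$ of weighted degree at most $n$, where $\zeta_v$ has weight $v+1$.

For large $K$, the index $\theta_n$ takes values on both sides of $t$ on the convex set of distributions with $p_1>\cdots>p_K>0$ and no other mass. So it equals $t$ at some point of this set. By the Vandermonde determinant, the map $\mathbf p\mapsto(\zeta_1,\dots,\zeta_{n-1})$ is a submersion there. Thus the polynomial $\Prob(L>t)-\gamma$ vanishes on an open piece of the hyperplane $\theta_n=t$ and is divisible by $\theta_n-t$. This factor has weighted degree $n$, so the quotient is a constant $c$. Since probabilities lie in $[0,1]$, we have $|c|(t_1-t_0)\le1$.
\end{proof}

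We do not know how far the degree in Theorem \ref{th: linear} can be raised between $n/3$ and $n$, or whether its factor $\ln n$ is needed.

\section{Intervals for Shannon's and R\'enyi's Entropies}\label{sec: entropy}

For the classical entropies, $\bar\sigma$ can be replaced by the true standard deviation with no condition on $\mathbf p$. Call a fixed sequence of weights \emph{of order} $r\in(0,2)$ if $w_v\to0$ and, possibly after changing all signs,
$$
c_1v^{-r-1}\le w_{v-1}-w_v\le c_2v^{-r-1},\qquad v\ge2,
$$
for some $c_1,c_2>0$. Shannon's entropy has $w_0=0$ and $w_v=1/v$, and is of order $1$. For $r\in(0,2)$ with $r\ne1$, the index $\sum_kp_k^r$ has $w_v=\prod_{i=1}^v(1-i^{-1}r)$. It is of order $r$, since $w_{v-1}-w_v=rw_{v-1}/v$ and $v^rw_v$ has a nonzero limit. Put
$$
\Delta_n=n^{-\min(r,1)}\ln n.
$$

\begin{theorem}\label{th: entropy}
Let the weights be of order $r\in(0,2)$ and let $\alpha,\eps\in(0,1)$. There is a constant $C$, depending only on $\alpha$, $\eps$, and the weights, and for every $n=3m$ there is a randomized interval $I=[L_-,L_+]$, such that for every $\mathbf p$
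\begin{enumerate}
\item $\Prob(L_->\theta_m)=\Prob(L_+<\theta_m)=\alpha/2$;
\item with probability at least $1-\eps$, both endpoints satisfy
$$
|L_\pm-(\hat\theta\pm z_{\alpha/2}\sigma)|\le\eps\sigma+C\Delta_n;
$$
\item if the full index $\theta=\sum_{v\ge0}w_v\zeta_v$ is finite, then
$$
|\Prob(\theta\in I)-(1-\alpha)|\le C|\theta-\theta_m|/(\sigma+\Delta_n).
$$
\end{enumerate}
\end{theorem}

For Shannon's entropy $W$ is of order $\ln n$, so by Remark \ref{rem: lower} the order of $\Delta_n$ is optimal. Part 3 turns the small bias of the estimator into a small coverage error, as follows.

\begin{corollary}\label{cor: finite}
If $K<\infty$, then the interval of Theorem \ref{th: entropy} satisfies
$$
|\Prob(\theta\in I)-(1-\alpha)|\le C\sum_{k:\,p_k>0}(1-p_k)^{n/3},
$$
with $C$ independent of $n$, $K$, and $\mathbf p$. The same bound holds for the transformed intervals for R\'enyi's entropy, Tsallis' entropy, and Hill's diversity number of any order $r\in(0,2)$.
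\end{corollary}

\begin{proof}[Proof of Theorem \ref{th: entropy} and Corollary \ref{cor: finite}.]
Since $|w_v|\le Cv^{-r}$ for $v\ge1$, Part 1 of Lemma \ref{lemma: stable} gives $|\nabla f|\le C\Delta_n$ and
\begin{equation}\label{eq: second}
|\nabla^2f(a)|\le Cm^{-2}\sum_{v\ge1}v^{1-r}e^{-(a+1)v/(2m)}\le Cm^{-r}(a+1)^{r-2}.
\end{equation}
We may therefore take $d_2=Cm^{-\min(r,1)}$, and $h$ is $C\Delta_n$-stable. The theorem will follow from Theorem \ref{th: general}, applied with a smaller $\eps$, once we show that $\bar\sigma^2\le C(\sigma^2+n^{-2})$.

Put $b_k=m^{-r}(1+mp_k)^{r-2}$. By \eqref{eq: second} and Chernoff's bound for the lower tail of $a_k'$,
$$
\E\big[(\nabla^2f(a_k'))^2\big]\le Cb_k^2.
$$
The Bernstein polynomial with coefficients $f(0),\dots,f(m)$ is $F(p)=\sum_{v<m}w_vp(1-p)^v$, so $F''(p_k)=m(m-1)e_k$. Choose the signs as in the definition of order $r$. Summation by parts and $w_m\ge0$ give
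$$
-F''(p)\ge\sum_{v=2}^m(w_{v-1}-w_v)\,v(v-1)(1-p)^{v-2}.
$$
Thus every $e_k$ is nonpositive. When $0<p_k\le1/2$, the terms with $v\le\min(m,2/p_k)$ show that $|e_k|\ge cb_k$. By the second part of Lemma \ref{lemma: variance},
\begin{equation}\label{eq: lower}
\sigma^2\ge cm^2\sum_{k:\,p_k\le1/2}p_k^2b_k^2.
\end{equation}
At most one letter has $p_k>1/2$, and for it $m^2p_k^2b_k^2\le Cm^{-2}$. The first part of Lemma \ref{lemma: variance} now gives $\bar\sigma^2\le C(\sigma^2+n^{-2})$.

For the corollary, note that
$$
|\theta-\theta_m|\le Cm^{-r}\sum_{v\ge m}\zeta_v=Cm^{-r}\sum_{k:\,p_k>0}(1-p_k)^m
$$
and that $m^{-r}\le C\Delta_n$. The other indices are continuous, strictly monotone functions of Shannon's entropy or of $\sum_kp_k^r$. Applying such a function to the part of $I$ in its domain does not change the coverage probability.
\end{proof}

\begin{remark}
For Shannon's entropy, let $\eps$ tend to zero so slowly that $C\le\ln n$ for large $n$. The ratio of the length of $I$ to $2z_{\alpha/2}\sigma$ then tends to one in probability along every sequence of distributions with $n\sigma/\ln^2n\to\infty$. This includes each fixed nonuniform distribution with $K<\infty$, for which $mV_1=\Var\,F'(p_{X_1})\to\Var(\ln p_{X_1})>0$. By \eqref{eq: lower}, it also includes every sequence with $\sum_k\min(1,np_k)^2/\ln^4n\to\infty$, such as any Zipf law or the uniform distribution on $n$ letters.
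\end{remark}

\section*{References}
\begin{description}\small
\item Ben-Hamou, A., Boucheron, S., and Ohannessian, M. I. (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. {\it Bernoulli}, 23, 249--287.
\item Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005). Moment inequalities for functions of independent random variables. {\it Ann. Probab.}, 33, 514--560.
\item Chao, A., et al.\ (2014). Rarefaction and extrapolation with Hill numbers: a framework for sampling and estimation in species diversity studies. {\it Ecol. Monogr.}, 84, 45--67.
\item Chatterjee, S. (2008). A new method of normal approximation. {\it Ann. Probab.}, 36, 1584--1610.
\item Colwell, R. K., et al.\ (2012). Models and estimators linking individual-based and sample-based rarefaction, extrapolation and comparison of assemblages. {\it J. Plant Ecol.}, 5, 3--21.
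\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.}, 9, 586--596.
\item Grabchak, M. and Zhang, Z. (2018). Asymptotic normality for plug-in estimators of diversity indices on countable alphabets. {\it J. Nonparametr. Stat.}, 30, 774--795.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. {\it Biometrika}, 75, 661--671.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, 19, 293--325.
\item Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. {\it Ann. Statist.}, 5, 278--291.
\item Hurlbert, S. H. (1971). The nonconcept of species diversity: a critique and alternative parameters. {\it Ecology}, 52, 577--586.
\item McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
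\item Nguyen, H. D. (2019). Concentration-based confidence intervals for U-statistics. arXiv:1903.01679.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. {\it Ann. Statist.}, 28, 756--778.
\item Smith, W. and Grassle, J. F. (1977). Sampling properties of a family of diversity measures. {\it Biometrics}, 33, 283--292.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods}, 18, 4335--4358.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\it Proc. Sixth Berkeley Symp.}, 2, 583--602.
\item Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. {\it Biometrika}, 37, 117--129.
\item Vor\'a\v{c}ek, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.
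\item Wang, Q. and Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. {\it Statist. Sinica}, 24, 1117--1141.
\item Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. {\it Ann. Math. Statist.}, 29, 1028--1045.
\item Yu, Z. and Miao, Y. (2026). Berry--Esseen bounds for estimators of entropy and diversity indices on countable alphabets. arXiv:2604.11489.
\item Zhang, Z. and Grabchak, M. (2016). Entropic representation and estimation of diversity indices. {\it J. Nonparametr. Stat.}, 28, 563--575.
\item Zhang, Z. and Zhou, J. (2010). Re-parameterization of multinomial distributions and diversity indices. {\it J. Statist. Plann. Inference}, 140, 1731--1738.
\end{description}

\end{document}
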